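\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\vct}[1]{\boldsymbol{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Order-Optimal Diffusion Discretization for Covariance Steering\\
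via Noise Channel Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how accurately a sampled linear stochastic differential equation (SDE) with multiplicative noise can be represented by a discrete-time model with $r$ noise channels, the form used in covariance steering. For $d$ Brownian motions and step size $h$, Pilipovsky recently gave a $d$-channel model with one-step mean-square error $O(h^2)$. Its covariance error over the horizon is in general of order $h$. We find the exponent and leading constant of the optimal one-step error as a function of $r$. We then show that minimizing the error step by step need not be optimal over the horizon. Under a constant-rank condition, if the one-step exponent is $q\ge2$, the optimal order of the second-moment error is $q-1$, $q-\frac12$ or $q$, and an explicit rank test decides which. In particular, if the inputs that enter the diffusion have bounded variation, then $d$ channels give covariance error $O(h^{3/2})$ and $d+1$ channels give $O(h^2)$. All orders in the classification are attained by explicit policy-independent models and are matched by lower bounds.
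\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Covariance steering (CS) designs feedback laws that bring the mean and covariance of a stochastic system to prescribed values. Nonlinear systems are usually handled by solving a sequence of convex problems, each posed for a discretized linearization \cite{ROT}. Semidefinite formulations are available for discrete-time models with multiplicative noise \cite{BB,WGT}. Their data are finitely many \emph{noise channels}, each an affine function of the state and input multiplied by a scalar random variable. To use them for a continuous-time system, one must first choose these channels.

Pilipovsky \cite{P} makes this choice for free-final-time CS by freezing the state in the diffusion integral and averaging the integrand. The result has one channel per Brownian motion, and each channel adds a matrix variable and a linear matrix inequality at every step. By \cite[Theorem~1]{P}, freezing and averaging cause one-step mean-square errors $O(h^2)$ and $O(h^3)$, respectively. Over the horizon, the covariance is then only first-order accurate in general. For $\d\vct x=\vct x\,\d\vct w$ with $\vct x_0=1$, the model gives the second moment $(1+h)^{1/h}$ at time one, in place of $e$.

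It is known that more channels give more accuracy. The moments of a linear SDE obey closed equations, which underlie equivalent discrete-time systems \cite{TD} and weak local linearization schemes \cite{JMS}. Factoring the second-moment map as in Choi \cite{Choi} gives an exact model, with a channel count that grows quadratically in the dimension. Approximation of a single such map with fewer terms is studied in \cite{LW}. For short steps, stochastic Taylor expansions \cite{KP} give counts that are independent of the dimension. The closest result we know is due to Hutin and Tilloy \cite{HT}, who count the Kraus operators needed to represent a Lindblad evolution to a given order. Apart from the operator that corresponds to our mean term, their count is $2d+3d^2+d^3+d^4$ at order four and grows like $d^q$ at order $q$.

These counts concern the accuracy of one step. CS requires accurate moments along the whole horizon, for every policy that the optimizer may select. We show that the two requirements have different answers. Covariance omitted at one step can be supplied later, through a channel that is also doing other work. A rapidly varying input can defeat this compensation, and we determine exactly when it does. With inputs of bounded variation, for example, order four needs only $1+2d+d^2+d^3$ channels.

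Several of our tools are borrowed. The one-step analysis combines Karhunen--Lo\`eve truncation with a standard argument for graded matrices \cite{SZ}. Carrying an error forward is the idea behind sigma-delta quantization \cite{DD} and low-rank compression with error feedback \cite{VKJ}. Signs are chosen by the balancing theorem of B\'ar\'any and Grinberg \cite{BG}.

\subsection*{Contributions}
\begin{enumerate}
\item A sharp form of \cite[Theorem~1]{P} for any number of channels, with the system-dependent exponent and leading constant of the optimal one-step error (Theorem~\ref{thm:local}).
\item Our main result: the optimal order of the moment error over the horizon, with matching upper and lower bounds (Theorem~\ref{thm:global}). To our knowledge, this classification and its half-integer orders are new.
\item Under the regularity used in \cite{P}, models of orders $3/2$ and $2$ with $d$ and $d+1$ channels (Corollary~\ref{cor:lip}). For smooth systems, we also obtain the exact worst-case channel count for every order (Corollary~\ref{cor:worst}).
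\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NOTATION}

Random vectors are set in boldface, and $\E_k$ is expectation given the past up to the node $\tau_k$. Matrices carry the Frobenius inner product, and operators on matrix spaces carry the operator norm. We write $G\otimes H$ for the operator $X\mapsto\langle H,X\rangle G$, and $V\ominus V'$ for the orthogonal complement of $V'$ in $V$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the dimensions, the system, the order $q$ and the policy bound $\Lambda$ below. They never depend on $h$, $k$, the policy or the discrete model. Asymptotic statements concern sufficiently small $h$. For random quantities, $O(\cdot)$ refers to the $L^2$ norm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM STATEMENT}

Consider the local model obtained in \cite{P} by time scaling and linearization,
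\begin{equation}\label{eq:sde}
\d\vct x_\tau=(A_\tau\vct x_\tau+F_\tau\tilde{\vct u}_\tau+d_\tau)\,\d\tau
+\sum_{i=1}^d\big(\tilde A^{(i)}_\tau\vct x_\tau+\tilde F^{(i)}_\tau\tilde{\vct u}_\tau+\tilde d^{(i)}_\tau\big)\,\d\vct w^{(i)}_\tau ,\qquad \tau\in[0,1].
\end{equation}
Here $\vct x\in\R^n$, and $\tilde{\vct u}=[\vct u;\sigma]\in\R^{m+1}$ consists of the control and the time dilation. The input is held constant between the nodes $\tau_k=kh$, where $h=1/N$.

Put $p=n+m+2$ and $\vct z=[\vct x;\tilde{\vct u};1]\in\R^p$. Let $\M$ be the $np$-dimensional space of $p\times p$ matrices whose last $p-n$ rows vanish. Let $\cA(\tau),\cB_i(\tau)\in\M$ have top blocks $[A_\tau\ F_\tau\ d_\tau]$ and $[\tilde A_\tau^{(i)}\ \tilde F_\tau^{(i)}\ \tilde d_\tau^{(i)}]$. Between nodes,
\[
\d\vct z=\cA\vct z\,\d\tau+\sum_i\cB_i\vct z\,\d\vct w^{(i)} .
\]
Let $\Psi(\tau,s)$ be the random transition matrix of this equation. Its mean $\Phi(\tau,s)$ is the transition matrix of $\cA$, and $\Xi=\Psi-\Phi$ takes values in $\M$. With a subscript $k$ denoting the step $[\tau_k,\tau_{k+1}]$, the exact update is
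\[
\vct x^{\rm ex}_{k+1}=[I_n\ 0](\Phi_k+\Xi_k)\vct z_k .
\]
An \emph{$r$-channel model} is an update
\begin{equation}\label{eq:model}
\vct x^{\rm ap}_{k+1}=[I_n\ 0](\Phi_k+\hat\Xi_k)\vct z_k,\qquad
\hat\Xi_k=\sum_{j=1}^rG_k^{(j)}\xi_k^{(j)} .
\end{equation}
The channels $G_k^{(j)}\in\M$ are deterministic, and the vector $(\xi^{(j)}_k)_j$ is centered, square integrable and independent of the past. The channels may depend on $k$, $h$ and the system in any way, but not on the policy. The model of \cite{P} has $r=d$ and $\xi_k^{(j)}=\Delta\vct w_k^{(j)}$.

Each input component is designated either \emph{free} or \emph{slow}. Fix $\Lambda\ge1$. An affine policy $\tilde{\vct u}_k=K_k[\vct x_k;1]$ is \emph{admissible} if all entries of $K_k$ lie in $[-\Lambda,\Lambda]$ and each slow row has total variation in $k$ at most $\Lambda$. The free rows may change arbitrarily from step to step. A \emph{rollout} is specified by an admissible policy and an initial state in $[-\Lambda,\Lambda]^n$. For two rollouts driven by the same noise, let $\vct x_k,\vct x_k'$ be the exact states and $\hat{\vct x}_k,\hat{\vct x}_k'$ the model states. The \emph{moment error} of the model is
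\begin{equation}\label{eq:eps}
\eps=\sup_{\text{pairs of rollouts}}\ \max_{k\le N}
\big\|\E[\hat{\vct x}_k\hat{\vct x}_k'^\T]-\E[\vct x_k\vct x_k'^\T]\big\| .
\end{equation}
Let $\eps^\circ\le\eps$ be the same supremum over identical pairs. The means of \eqref{eq:model} are exact, so $\eps^\circ$ is the error in the state covariance. This error is a quadratic polynomial in the initial state. Hence a random $\vct x_0$ gives a covariance error $\lesssim\eps^\circ(1+\E\|\vct x_0\|^2)$.

\begin{problem}
For a given $r$, find the smallest one-step mean-square error of an $r$-channel model, and the order in $h$ of the infimum $\eps_r^\star$ of \eqref{eq:eps} over all such models.
\end{problem}

We use two levels of regularity. The first is what the proof of \cite[Theorem~1]{P} uses, and it allows a reference trajectory with piecewise constant inputs. The second implies the first.

\begin{assum}\label{as:lip}
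The matrices $\cA$ and $\cB_i$ are measurable and bounded, and $\cB_i$ is Lipschitz on each $[\tau_k,\tau_{k+1})$, with constants independent of the mesh.
\end{assum}
\begin{assum}\label{as:smooth}
The matrices $\cA$ and $\cB_i$ are $C^\infty$ on $[0,1]$ and independent of the mesh.
\end{assum}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM REFORMULATION}

We first express both errors through a covariance operator. We then introduce the subspaces that govern its spectrum, and state the results.

\subsection{Covariance Operators}
Define operators on $\M$ by
\[
C_k=\E[\Xi_k\otimes\Xi_k],\qquad \hat C_k=\E[\hat\Xi_k\otimes\hat\Xi_k],\qquad E_k=\hat C_k-C_k .
\]
Let $\mathsf L_G$ denote left multiplication by $G$. By It\^o's formula, $C_k$ is the value at $\tau_{k+1}$ of the solution of the linear equation
\begin{equation}\label{eq:ode}
\dot C=\mathsf L_{\cA}C+C\mathsf L_{\cA}^*+\sum_i\big(\mathsf L_{\cB_i}C\mathsf L_{\cB_i}^*+\cB_i\Phi(\tau,\tau_k)\otimes\cB_i\Phi(\tau,\tau_k)\big),\qquad C(\tau_k)=0 .
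\end{equation}
The second moments of \eqref{eq:model} depend on the noise only through $\hat C_k$, which is positive semidefinite of rank at most $r$. Conversely, any such operator equals $\sum_{j\le r}G^{(j)}\otimes G^{(j)}$ and is realized with independent standard normal $\xi^{(j)}$. For $r=d$ one may take $\xi_k^{(j)}=h^{-1/2}\Delta\vct w_k^{(j)}$, so the covariance constraints of \cite{P} keep their form and size.

\subsection{Channel Subspaces}
Let $\mathsf DG=\dot G+G\cA-\cA G$. A \emph{word} is a sequence $\alpha=((i_1,a_1),\dots,(i_\ell,a_\ell))$ with $\ell\ge1$, $1\le i_j\le d$ and integers $a_j\ge0$. Its weight and its matrix are
\[
|\alpha|=\sum_{j=1}^\ell(2a_j+1),\qquad
W_\alpha=(\mathsf D^{a_1}\cB_{i_1})\cdots(\mathsf D^{a_\ell}\cB_{i_\ell})\in\M .
\]
Set $V_0=\{0\}$ and
\[
V_j(s)=\operatorname{span}\{W_\alpha(s):|\alpha|\le j\},\qquad \nu_j(s)=\dim V_j(s).
\]
Thus $V_1$ is spanned by the $\cB_i$, and $V_2$ by the $\cB_i$ and $\cB_i\cB_j$. These two spaces are defined under Assumption~\ref{as:lip} alone. We have $\nu_j\le\bar\nu_j$, where $\bar\nu_j$ is the number of words of weight at most $j$. The first four values of $\bar\nu_j$ are
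\[
d,\qquad d+d^2,\qquad 2d+d^2+d^3,\qquad 2d+3d^2+d^3+d^4,
\]
the last being the count of \cite{HT} quoted above.

\subsection{Discretization}

\begin{thm}[Optimal one-step error]\label{thm:local}
Consider a step $[\tau_k,\tau_{k+1}]=[s,s+h]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C_k$ and put $\cE_r=\sum_{j>r}\lambda_j$, so that $\cE_r=0$ for $r\ge np$.
\begin{enumerate}
\item[(i)] There is an $r$-channel model such that, for all $\vct x_k$ and $\tilde{\vct u}_k$,
\begin{equation}\label{eq:local}
\E_k\|\vct x^{\rm ex}_{k+1}-\vct x^{\rm ap}_{k+1}\|^2\le\cE_r\,\big(1+\|\vct x_k\|^2+\|\tilde{\vct u}_k\|^2\big).
\end{equation}
No $r$-channel model satisfies \eqref{eq:local} with a constant below $\cE_r/p$.
\item[(ii)] If $r\ge\nu_{q-1}(s)$, then $\cE_r\lesssim h^q$. This holds for $q\le3$ under Assumption~\ref{as:lip}, and for all $q\ge1$ under Assumption~\ref{as:smooth}.
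\item[(iii)] Under Assumption~\ref{as:smooth}, if $s$ is fixed and $\nu_{q-1}(s)\le r<\nu_q(s)$, then
\[
\cE_r=\kappa_r(s)\,h^q\big(1+O(h^{1/2})\big),
\]
where $\kappa_r(s)>0$ is given by \eqref{eq:kappa}.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:local}.\end{proof}

\begin{rem}
Part (i) is classical Karhunen--Lo\`eve truncation, and part (iii) identifies its error. If $r=d=\nu_1<\nu_2$, then \eqref{eq:kappa} gives $\kappa_d=\frac12\sum_{i,j}\operatorname{dist}(\cB_i\cB_j,V_1)^2$. For smooth coefficients, the order $h^2$ of \cite{P} can therefore be improved without adding channels if and only if $\nu_2\le d$.
\end{rem}

\subsection{Moment Propagation}
Summing $N$ one-step errors of size $h^q$ suggests a moment error $h^{q-1}$. Whether one can do better depends on which directions the free inputs excite. Let $P$ be the coordinate projection of $\R^p$ onto the free inputs, and define $\Pi G=GP$ on $\M$. Put
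\begin{equation}\label{eq:c}
c_j=\dim(V_{j-1}\cap\ker\Pi)+\dim\Pi V_j .
\end{equation}
Then $\nu_{j-1}\le c_j\le\nu_j$. If all inputs are slow, $c_j=\nu_{j-1}$.

\begin{thm}[Optimal order over the horizon]\label{thm:global}
Let Assumption~\ref{as:smooth} hold and let $q\ge2$. Suppose that $\dim V_j(s)$ and $\dim\Pi V_j(s)$ do not depend on $s\in[0,1]$ for $j\le q$. If $\nu_{q-1}\le r<\nu_q$, then
\begin{equation}\label{eq:gamma}
\eps_r^\star\asymp h^\gamma,\qquad
\gamma=\begin{cases}
q,& r>c_q,\\
q-\tfrac12,& r=c_q>c_{q-1},\\
q-1,&\text{otherwise.}
\end{cases}
\end{equation}
\end{thm}
\begin{proof}See Appendices~\ref{app:reduction}--\ref{app:lower}.\end{proof}

The rank hypothesis always holds for time-invariant systems. The next two results do not need it.

\begin{cor}[Low orders]\label{cor:lip}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(i)] If no free input enters the diffusion, that is, $\Pi\cB_i=0$ for all $i$, then $\eps_d^\star\lesssim h^{3/2}$ and $\eps_{d+1}^\star\lesssim h^2$.
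\item[(ii)] If $r\ge\nu_2(\tau_k)$ for all $k$, then $\eps_r^\star\lesssim h^2$ even when all inputs are free.
\end{enumerate}
\end{cor}

\begin{cor}[Worst-case orders]\label{cor:worst}
Let $q\ge2$ and $\bar\nu_{q-1}\le r<\bar\nu_q$. Consider all systems with $d$ Brownian motions, of any state dimension, that satisfy Assumption~\ref{as:smooth}. The largest $\gamma$ such that each of them has $\eps^\star_r\lesssim h^\gamma$ is
\[
\begin{cases}
q,&\text{if all inputs are slow and } r>\bar\nu_{q-1},\\
q-\tfrac12,&\text{if all inputs are slow and } r=\bar\nu_{q-1},\\
q-1,&\text{if some input is free.}
\end{cases}
\]
The same exponents are optimal for the state covariance error $\eps^\circ$.
\end{cor}
\begin{proof}[Proof of the corollaries]See Appendix~\ref{app:cor}.\end{proof}

\begin{rem}
With slow inputs, $\bar\nu_{q-1}+1$ channels are thus necessary and sufficient for order $q$ in the worst case, whereas a one-step error $O(h^{q+1})$ needs $\bar\nu_q$. For $d=3$ and $q=4$ these numbers are $43$ and $141$.
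\end{rem}

\begin{rem}
In the setting of \cite{P} with a diffusion that depends only on the state, the only input in the linearized diffusion is $\sigma$, which carries no feedback. Corollary~\ref{cor:lip}(i) then covers all bounded gain sequences, under the polyhedral constraint $\sum_k|\sigma_{k+1}-\sigma_k|\le\Lambda$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{NOISE CHANNEL SHARING}\label{sec:alg}

All upper bounds on the moment error come from the following construction. For each step, choose a space $\cH_k$ of centered square-integrable random variables, of dimension at most $r$. An orthonormal basis $(\xi_j)$ of $\cH_k$ gives \emph{base channels} $\E[\Xi_k\xi_j]$. Let $\Xi_k^\perp$ be the residual of $\Xi_k$ after entrywise projection onto $\cH_k$, and let $C_k^\perp$ be its covariance operator. Then
\[
C_k=\sum_j\E[\Xi_k\xi_j]\otimes\E[\Xi_k\xi_j]+C_k^\perp .
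\]
The part of the residual that the free inputs do not see is $\bar C_k=(I-\Pi)C_k^\perp(I-\Pi)$. We collect it in a backlog
\begin{equation}\label{eq:backlog}
Q_0=0,\qquad Q_{k+1}=Q_k+\bar C_k-v_k\otimes v_k .
\end{equation}
Every $\rho$-th step is a \emph{release step}, at which $v_k\otimes v_k$ is a leading term of the spectral decomposition of $Q_k+\bar C_k$. At all other steps, $v_k=0$. With one base channel $g_k$ singled out, there are four ways to form the model.
\begin{enumerate}
\item[(a)] \emph{Truncate.} Use the base channels only.
\item[(b)] \emph{Append.} Take $\rho=1$ and add $v_k$ as a further channel.
\item[(c)] \emph{Share.} Take $\rho=1$ and replace $g_k$ by $g_k+s_kv_k$. The signs $s_k=\pm1$ come from Lemma~\ref{lem:sign}, applied to the operators $g_k\otimes v_k+v_k\otimes g_k$.
\item[(d)] \emph{Swap.} Take $\rho=\lceil h^{-1/2}\rceil$ and replace $g_k$ by $v_k$ at release steps.
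\end{enumerate}
For Theorem~\ref{thm:global}, $\cH_k$ is spanned by linear functionals of $\Xi_k$, so the model is computed from \eqref{eq:ode} by linear algebra. For Corollary~\ref{cor:lip}(i), it is spanned by the Brownian increments, and the base channels are
\[
h^{-1/2}\int_{\tau_k}^{\tau_{k+1}}\Phi(\tau_{k+1},\tau)\cB_i(\tau)\Phi(\tau,\tau_k)\,\d\tau,\qquad i=1,\dots,d .
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ANALYTICAL EXAMPLES}

\subsection{Velocity-Dependent Noise}
The double integrator of \cite{P} has $d=1$, and noise enters only the velocity equation. Hence $\cB_1$ has one nonzero row, $\cB_1^2$ is a multiple of $\cB_1$, and $\nu_2\le1$. Along any reference for which Assumption~\ref{as:lip} holds, a single channel therefore gives one-step error $O(h^3)$ and moment error $O(h^2)$, with all inputs free. The one-step error of the frozen model is of exact order $h^2$ wherever $\cB_1^2\ne0$, since it omits the double integral in \eqref{eq:exp}.

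\subsection{A Two-State Chain}
Let $\d\vct x_1=u\,\d\vct w$ and $\d\vct x_2=\vct x_1\,\d\vct w$, so that $\nu_1=1$ and $\nu_2=2$. For $u\equiv1$ and a zero initial state, the exact covariance is $\operatorname{diag}(\tau,\tau^2/2)$. The frozen model $\hat\Xi_k=\cB_1\Delta\vct w_k$ underestimates the second variance by $\tau_kh/2$. The model
\[
\hat\Xi_k=\big(\cB_1+(-1)^k\sqrt{h/2}\;\cB_1^2\big)\Delta\vct w_k
\]
also has one channel and gives both variances exactly. Its off-diagonal error is $h^{3/2}/\sqrt2$ at odd nodes and zero at even nodes. If $u$ is slow, then $c_2=1>c_1=0$, and order $3/2$ is optimal. If $u$ is free, then $c_2=2$, and no one-channel model has order above one.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
We determined the optimal one-step error and the optimal order of moment propagation for a given number of noise channels. The results concern the linear model \eqref{eq:sde}. They do not bound the linearization error or address the tightness of semidefinite relaxations, and the gain from sharing channels is in moments rather than in paths. The lower bound of Theorem~\ref{thm:global} uses pairs of rollouts. For the covariance of a single rollout we proved sharpness in the worst case, and a system-by-system classification remains open.

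%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Auxiliary lemmas}\label{app:aux}
On a step $[s,s+h]$, write $\Phi=\Phi(s+h,s)$, and similarly $\Xi$. Note that $\Phi=I+O(h)$, and that left multiplication by $\Phi$ preserves $\M$ and commutes with $\Pi$. Let $\hat{\vct w}_t=h^{-1/2}(\vct w_{s+ht}-\vct w_s)$, and for each word define
\[
J_\alpha=\int_{1>t_1>\dots>t_\ell>0}\ \prod_{j=1}^\ell\frac{t_j^{a_j}}{a_j!}\ \d\hat{\vct w}^{(i_\ell)}_{t_\ell}\cdots\d\hat{\vct w}^{(i_1)}_{t_1}.
\]
These variables are centered, and their joint law does not depend on $(s,h)$. By the It\^o isometry, different strings $(i_1,\dots,i_\ell)$ give orthogonal variables. Distinct monomials are linearly independent on a simplex, so the $J_\alpha$ are linearly independent. Since $|\alpha|\equiv\ell\pmod 2$, words whose weights have opposite parity give orthogonal variables.

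\begin{lem}[Expansion]\label{lem:exp}
Under Assumption~\ref{as:smooth}, for every $q\ge0$ and uniformly in $s$,
\begin{equation}\label{eq:exp}
\Phi^{-1}\Xi=\sum_{|\alpha|\le q}h^{|\alpha|/2}W_\alpha(s)J_\alpha+O(h^{(q+1)/2}).
\end{equation}
Under Assumption~\ref{as:lip}, this holds on mesh intervals for $q\le2$.
\end{lem}
\begin{proof}
The process $Y_t=\Phi(s+t,s)^{-1}\Psi(s+t,s)$ satisfies $\d Y_t=\sum_i\hat\cB_i(t)Y_t\,\d\vct w^{(i)}_{s+t}$, where
\[
\hat\cB_i(t)=\Phi(s+t,s)^{-1}\cB_i(s+t)\Phi(s+t,s).
\]
Picard iteration gives
\begin{equation}\label{eq:picard}
\Phi^{-1}\Xi=Y_h-I=\sum_{\ell\ge1}\sum_{i_1,\dots,i_\ell}\int_{h>t_1>\dots>t_\ell>0}
\hat\cB_{i_1}(t_1)\cdots\hat\cB_{i_\ell}(t_\ell)\,\d\vct w^{(i_\ell)}_{s+t_\ell}\cdots\d\vct w^{(i_1)}_{s+t_1}.
\end{equation}
The terms are orthogonal, and the $\ell$-th has squared norm at most $(Kh)^\ell/\ell!$ for a constant $K$. Those with $\ell>q$ therefore sum to $O(h^{(q+1)/2})$. For $\ell\le q$, replace the kernel by its Taylor polynomial of total degree $a=\lfloor(q-\ell)/2\rfloor$. The error is $O(h^{\ell/2+a+1})=O(h^{(q+1)/2})$. Since $\hat\cB_i^{(a)}(0)=\mathsf D^a\cB_i(s)$, Brownian scaling gives \eqref{eq:exp}. If $q\le2$, only $a=0$ occurs, and Lipschitz kernels suffice.
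\end{proof}

\begin{lem}[Graded coordinates]\label{lem:graded}
Let Assumption~\ref{as:smooth} hold and fix $q\ge1$. For each $s$ there is a basis $(b_i)$ of $\M$ with weights $\omega_i\in\{1,\dots,q+1\}$ and the following properties.
\begin{enumerate}
\item[(i)] For $j\le q$, the $b_i$ with $\omega_i\le j$ span $V_j$. The $b_i$ that lie in $\ker\Pi$ span $\ker\Pi$. We call their indices \emph{hidden}, and the other indices \emph{exposed}.
\item[(ii)] Write $\Xi=\sum_ih^{\omega_i/2}\eta_i\,\Phi b_i$ and $R_{ij}=\E[\eta_i\eta_j]$. Then $R=R^0(s)+O(h^{1/2})$, where $R^0_{ij}=0$ if $\omega_i+\omega_j$ is odd, and the block of $R^0$ with weights at most $q$ is positive definite.
\end{enumerate}
If $\Pi=0$, the basis is orthonormal. Under the rank hypothesis of Theorem~\ref{thm:global}, it is smooth in $s$ and all bounds are uniform.
\end{lem}
\begin{proof}
Put $V_j'=V_j$ for $j\le q$, $V'_{q+1}=\M$, and $X_j=V_j'\cap\ker\Pi$. As vectors of weight $j$, take orthonormal bases of $X_j\ominus X_{j-1}$ and of $V'_j\ominus(V'_{j-1}+X_j)$. Since $X_j\cap V'_{j-1}=X_{j-1}$, this gives (i).

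The dual functional $b_i^*$ vanishes on $V_{\omega_i-1}$. Lemma~\ref{lem:exp} thus gives
\[
\eta_i=\zeta_i+O(h^{1/2}),\qquad \zeta_i=\sum_{|\alpha|=\omega_i}b_i^*(W_\alpha)J_\alpha .
\]
Let $R^0$ be the Gram matrix of the $\zeta_i$. It has the parity property. Suppose $\sum_{\omega_i\le q}t_i\zeta_i=0$. As the $J_\alpha$ are linearly independent, for each $j\le q$ the functional $\sum_{\omega_i=j}t_ib_i^*$ vanishes on all $W_\alpha$ of weight $j$. It also vanishes on $V_{j-1}$, and hence on $V_j$. So all $t_i$ are zero, which proves (ii).

Under the rank hypothesis, all the subspaces above have constant dimension and form smooth vector bundles over $[0,1]$. They therefore have smooth orthonormal frames, and compactness gives uniformity.
\end{proof}

\begin{lem}[Sign balancing \cite{BG}]\label{lem:sign}
For vectors $u_0,\dots,u_{N-1}$ in a normed space of dimension $M$, there are signs $s_k$ such that $\|\sum_{j\le k}s_ju_j\|\le2M\max_j\|u_j\|$ for all $k$.
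\end{lem}
\begin{proof}
We recall the constructive argument. At stage $k$, maintain $t_j\in[-1,1]$ with $\sum_{j\le k}t_ju_j=0$ and at most $M$ of the $t_j$ in $(-1,1)$. Introduce the next vector with coefficient zero. If $M+1$ coefficients are now in $(-1,1)$, move them along a linear dependence until one reaches $\pm1$. At the end, round the remaining coefficients to signs. The final signs differ from the coefficients at stage $k$ in at most $M$ of the places $j\le k$, each by at most $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
\emph{Step 1 (optimal model).} Let $\hat\Xi$ be the orthogonal projection of $\Xi$ onto the span of $r$ leading eigenvectors of $C_k$. Then $\E\|\Xi-\hat\Xi\|^2=\cE_r$, which gives \eqref{eq:local}. Any other $\hat\Xi$ takes values in a fixed subspace of dimension at most $r$, so $\E\|\Xi-\hat\Xi\|^2\ge\cE_r$ by Ky Fan's maximum principle. If $\E\|(\Xi-\hat\Xi)z\|^2\le K\|z\|^2$ whenever $z_p=1$, then this holds for all $z$ by homogeneity and continuity. Summing over coordinate vectors gives $\cE_r\le pK$.

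\emph{Step 2 (order).} By Lemma~\ref{lem:exp}, $\Xi$ is within $O(h^{q/2})$ of a centered random element of $\Phi V_{q-1}(s)$. This proves (ii).

\emph{Step 3 (constant).} Apply Lemma~\ref{lem:graded} with $\Pi=0$. The covariance matrix of $\Phi^{-1}\Xi$ is $HRH$, where $H=\operatorname{diag}(h^{\omega_i/2})$. Block elimination in order of increasing weight gives
\[
R=L\operatorname{diag}\big(\Gamma_1(h),\dots,\Gamma_{q+1}(h)\big)L^\T .
\]
Here $L$ is bounded and block unit lower triangular, and $\Gamma_j(h)=\Gamma_j+O(h^{1/2})$. The matrix $\Gamma_j$ is the covariance of the $\zeta_i$ of weight $j$ after linear regression on those of lower weight. It is positive definite for $j\le q$.

Now $HLH^{-1}=I+O(h^{1/2})$ and $\Phi=I+O(h)$. So $C_k$ is congruent to $\operatorname{diag}(h^j\Gamma_j(h))$ through a matrix $I+O(h^{1/2})$. By the Courant--Fischer theorem, corresponding eigenvalues agree up to factors $1+O(h^{1/2})$. This proves (iii), with
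\begin{equation}\label{eq:kappa}
\kappa_r(s)=\text{the sum of the $\nu_q-r$ smallest eigenvalues of }\Gamma_q .
\end{equation}
\hfill$\square$

\subsection{Reduction to a discrepancy problem}\label{app:reduction}
Define the \emph{discrepancy} of a model by
\begin{equation}\label{eq:disc}
\cD=\max_{k\le N}\Big\|\sum_{j<k}E_j\Big\|+\sum_{k<N}\|\Pi E_k\| ,
\end{equation}
and note that $\|E_k\|\le2\cD$. Call a sequence \emph{regular} if its size and total variation are $O(1)$. Products of regular sequences are regular. For a regular sequence of linear maps $\mathcal L_j$, summation by parts gives
\begin{equation}\label{eq:abel}
\max_k\Big\|\sum_{j<k}\mathcal L_j(E_j)\Big\|\lesssim\max_k\Big\|\sum_{j<k}E_j\Big\| .
\end{equation}
For an operator $E$ on $\M$, define $E^\sharp$ on $\R^{p\times p}$ by linear extension of $(G\otimes H)^\sharp(S)=GSH^\T$. This only rearranges entries, so $\|E^\sharp\|\asymp\|E\|$. Also $E^\sharp(PS)=(\Pi E)^\sharp(S)$ and $E^\sharp(SP)=(E\Pi)^\sharp(S)$. The maps $S\mapsto\E[\Psi_kS\Psi_k^\T]$ are denoted by $\cT_k$. They satisfy $\cT_k=I+O(h)$, and their model counterparts are $\cT_k+E_k^\sharp$.

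\begin{lem}\label{lem:red}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item[(a)] If $\cD\lesssim h$, then $\eps\lesssim\cD$.
\item[(b)] If $\eps\le h$, then $\cD\lesssim\eps$.
\item[(c)] Let $e\in\R^p$ be the coordinate vector of an input, and put $E_k^e=\operatorname{Cov}(\hat\Xi_ke)-\operatorname{Cov}(\Xi_ke)$. If $\eps^\circ\le h$, then $\max_k\|\sum_{j<k}E^e_j\|\lesssim\eps^\circ$. If the input is free, then also $\sum_k\|E_k^e\|\lesssim\eps^\circ$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1 (upper bound).} Put $\vct y_k=[\vct x_k;1]$. For the two policies write $\vct z_k=L_k\vct y_k$ and $\vct z'_k=L'_k\vct y'_k$. Let $\Theta$ delete the input coordinates, so that $\Theta L_k=\Theta L_k'=I$. Then $S_k=\E[\vct y_k\vct y_k'^\T]$ obeys
\[
S_{k+1}=T_k(S_k),\qquad T_k(S)=\Theta\,\cT_k(L_kSL_k'^\T)\,\Theta^\T .
\]
We have $T_k=I+O(h)$, however fast the policies vary. Since $E_k=O(h)$, the model moments $\hat S_k$ are bounded with increments $O(h)$, and so are regular. Variation of constants gives
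\[
\hat S_k-S_k=\sum_{j<k}T_{k-1}\cdots T_{j+1}\big(\Theta E_j^\sharp(L_j\hat S_jL_j'^\T)\Theta^\T\big).
\]
Split $L_j=PL_j+(I-P)L_j$, and likewise $L_j'$. Because $E_j$ is symmetric, terms that contain $PL_j$ or $PL_j'$ are $O(\|\Pi E_j\|)$. In the remaining term, every factor other than $E_j$ is regular in $j$. Now \eqref{eq:abel} proves (a).

\emph{Step 2 (partial sums).} Under constant inputs, $\vct z_{k+1}=\Psi_k\vct z_k$. Hence $\E[\vct z_k\vct z_k'^\T]=M_k(z_0z_0'^\T)$ with $M_k=\cT_{k-1}\cdots\cT_0$. Let $\hat M_k$ be the model counterpart. The means are exact and the admissible products $z_0z_0'^\T$ span $\R^{p\times p}$, so $\hat M_k-M_k=O(\eps)$. Since $M_k^{\pm1}$ are bounded, $\hat M_k=(I+Z_k)M_k$ with $Z_k=O(\eps)$. The recursion for $\hat M_k$ yields
\[
E_k^\sharp=(Z_{k+1}\cT_k-\cT_kZ_k)(I+Z_k)^{-1}=Z_{k+1}-Z_k+O(h\eps+\eps^2).
\]
If $\eps\le h$, all partial sums of the $E_k$ are therefore $O(\eps)$. In particular, $E_k=O(h)$.

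\emph{Step 3 (free inputs).} Let $e$ be the coordinate vector of a free input. Start two rollouts at zero. In one, this input takes open-loop values $\theta_k\in[-1,1]$ and the other inputs vanish. In the other, all inputs vanish. Let $\vct\chi_k$ be the difference of their states, padded with zeros to lie in $\R^p$. Then
\begin{equation}\label{eq:response}
\vct\chi_{k+1}+\theta_ke=\Psi_k(\vct\chi_k+\theta_ke).
\end{equation}
Let $\vct z'_k$ be a constant-input rollout, with mean $m_k=\Phi(\tau_k,0)z'_0$. The matrix $S_k=\E[\vct\chi_k\vct z_k'^\T]$ satisfies
\[
S_{k+1}=\cT_k(S_k+\theta_kem_k^\T)-\theta_kem_{k+1}^\T .
\]
The model sequence $\hat S_k$ satisfies the same recursion with $\cT_k+E_k^\sharp$. It is thus regular, and
\begin{equation}\label{eq:duhamel}
\hat S_N-S_N=\sum_kM_NM_{k+1}^{-1}E_k^\sharp\big(\hat S_k+\theta_kem_k^\T\big).
\end{equation}
The left side is $O(\eps)$. So is the contribution of the $\hat S_k$, by Step~2 and \eqref{eq:abel}. Hence $\sum_k\theta_kM_NM_{k+1}^{-1}E_k^\sharp(em_k^\T)=O(\eps)$ for every choice of $(\theta_k)$. Choosing signs separately for each matrix entry gives $\sum_k\|E_k^\sharp(em_k^\T)\|\lesssim\eps$. Let $z_0'$ run over a basis and $e$ over the free inputs. Since $\Phi(\tau_k,0)^{-1}$ is bounded, we get $\sum_k\|\Pi E_k\|\lesssim\eps$. This proves (b).

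\emph{Step 4 (single rollouts).} The admissible products $z_0z_0^\T$ span the symmetric matrices, which $\cT_k$ and $E_k^\sharp$ preserve. Step~2 applies on this subspace with $\eps^\circ$ in place of $\eps$. As $E_k^e=E_k^\sharp(ee^\T)$, the first claim of (c) follows.

For a free input, now put $S_k=\E[\vct\chi_k\vct\chi_k^\T]$ and $\mu_k=\E\vct\chi_k$. The parallelogram identity for the inputs $\theta$, $-\theta$ and $0$ shows that $\hat S_N-S_N=O(\eps^\circ)$. By \eqref{eq:response}, the sequence $\hat S_k$ is regular, and \eqref{eq:duhamel} holds with the argument of $E_k^\sharp$ replaced by
\[
\hat S_k+\theta_k(e\mu_k^\T+\mu_ke^\T)+\theta_k^2ee^\T .
\]
The $\hat S_k$ again contribute $O(\eps^\circ)$. Take the $\theta_k$ to be independent uniform signs on a set $\mathcal K$ of steps and zero elsewhere, and average over the signs. The middle term disappears, because $\mu_k$ depends only on $\theta_0,\dots,\theta_{k-1}$. Thus $\sum_{k\in\mathcal K}M_NM_{k+1}^{-1}(E_k^e)=O(\eps^\circ)$ for every $\mathcal K$. Choosing $\mathcal K$ according to the sign of each entry proves the second claim.
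\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}: upper bounds}\label{app:upper}

\begin{lem}\label{lem:con}
In the setting of Section~\ref{sec:alg}, suppose that $\Xi_k^\perp=O(h^{q/2})$, and put $\beta=\sum_k\|\Pi C_k^\perp\|$. The four constructions give $r$-channel models with the following bounds.
\begin{enumerate}
\item[(a)] Truncating gives $\cD\lesssim h^{q-1}$.
\item[(b)] If $\dim\cH_k<r$, appending gives $\cD\lesssim h^q+\beta$.
\item[(c)] If $g_k=O(h^{(q-1)/2})$ and $\Pi g_k=O(h^{(q+1)/2})$, sharing gives $\cD\lesssim h^{q-1/2}+\beta$.
\item[(d)] If $g_k=O(h^{q/2})$, swapping gives $\cD\lesssim h^{q-1/2}+\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a), $E_k=-C_k^\perp=O(h^q)$, and the bound follows.

By induction in \eqref{eq:backlog}, $Q_k\succeq0$, $\Pi Q_k=0$ and $\Pi v_k=0$. The trace of the backlog grows by $O(\rho h^q)$ between releases, and each release removes at least the fraction $1/(np)$ of it. Hence
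\[
\operatorname{tr}Q_k\lesssim\rho h^q,\qquad \|v_k\|^2\lesssim\rho h^q .
\]
In (b)--(d) we can write
\[
E_k=(Q_k-Q_{k+1})+(\bar C_k-C_k^\perp)+U_k .
\]
The first term telescopes and is annihilated by $\Pi$. The second has norm at most $2\|\Pi C_k^\perp\|$. Together they contribute $O(\rho h^q+\beta)$ to $\cD$.

In (b), $U_k=0$. In (c), $U_k=s_k(g_k\otimes v_k+v_k\otimes g_k)=O(h^{q-1/2})$, and Lemma~\ref{lem:sign} gives the same bound for its partial sums. Moreover, $\Pi U_k=s_k(\Pi g_k)\otimes v_k=O(h^{q+1/2})$, and these norms sum to $O(h^{q-1/2})$. In (d), $U_k=-g_k\otimes g_k=O(h^q)$ on $O(h^{-1/2})$ steps, and $U_k=0$ on the others.
\end{proof}

Use the coordinates of Lemma~\ref{lem:graded} at $s=\tau_k$. Define the \emph{core}
\begin{equation}\label{eq:core}
\cC=\{i\text{ hidden}:\omega_i\le q-1\}\cup\{i\text{ exposed}:\omega_i\le q\}.
\end{equation}
By \eqref{eq:c}, $|\cC|=c_q$. Moreover, $c_q>c_{q-1}$ holds exactly when
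\begin{equation}\label{eq:star}
\text{some hidden index has weight $q-1$, or some exposed index has weight $q$.}
\end{equation}
Since $\gamma\ge1$, Lemma~\ref{lem:red}(a) reduces the upper bounds to finding models with $\cD\lesssim h^\gamma$.

If $\gamma=q-1$, truncate with $\cH_k=\operatorname{span}\{\eta_i:\omega_i\le q-1\}$. Otherwise $r\ge c_q$, and we take $\cH_k=\operatorname{span}\{\eta_i:i\in\cC\}$. With $\eta_i^\perp$ denoting the residual of $\eta_i$,
\[
\Xi_k^\perp=\sum_{i\notin\cC}h^{\omega_i/2}\eta_i^\perp\,\Phi_kb_i .
\]
All indices in this sum have weight at least $q$, and the exposed ones have weight $q+1$. In particular, $\Xi_k^\perp=O(h^{q/2})$.

The Gram matrix of the $\eta_i^\perp$ is the Schur complement of the core block in $R$. It is within $O(h^{1/2})$ of the corresponding Schur complement in $R^0$. The latter is block diagonal with respect to parity of weight, because $R^0$ is. So $\E[\eta_i^\perp\eta_j^\perp]=O(h^{1/2})$ when $\omega_i=q+1$ and $\omega_j=q$. It follows that $\Pi C_k^\perp=O(h^{q+1})$ and $\beta\lesssim h^q$.

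If $r>c_q$, Lemma~\ref{lem:con}(b) gives $\cD\lesssim h^q$. If $r=c_q>c_{q-1}$, let $i_0$ be an index as in \eqref{eq:star}. Choose a unit $\xi\in\cH_k$ orthogonal to $\eta_i$ for all $i\in\cC\setminus\{i_0\}$, and put $g_k=\E[\Xi_k\xi]$. Only $i_0$ and the indices outside the core contribute to $g_k$. Hence Lemma~\ref{lem:con}(c) applies if $i_0$ is hidden, and Lemma~\ref{lem:con}(d) applies if it is exposed. Either gives $\cD\lesssim h^{q-1/2}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:global}: lower bounds}\label{app:lower}

\begin{lem}\label{lem:low}
Consider a fixed finite set of more than $r$ indices, each hidden or exposed, with weights in $\{1,\dots,q\}$. Let $\Pi$ be the projection onto the exposed coordinates, and define $\cC$ by \eqref{eq:core}. Let $\gamma=q$ if $r>|\cC|$, let $\gamma=q-\frac12$ if $r=|\cC|$ and \eqref{eq:star} holds, and let $\gamma=q-1$ otherwise. Suppose $C_k=HR_kH$, where $H=\operatorname{diag}(h^{\omega_i/2})$ and the $R_k$ are uniformly bounded and uniformly positive definite. Then any symmetric matrices $\hat C_k$ of rank at most $r$ satisfy $\cD\gtrsim h^\gamma$.
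\end{lem}
\begin{proof}
The matrix $\hat C_k$ is singular, while the smallest eigenvalue of $C_k$ is $\gtrsim h^q$. So $\cD\gtrsim h^q$, which settles the case $r>|\cC|$.

In the other cases, write
\[
\cD=\delta h^\gamma,\qquad a_k=h^{-\gamma-1}\|\Pi E_k\|,\qquad
\hat R_k=H^{-1}\hat C_kH^{-1},\qquad \Delta_k=\hat R_k-R_k .
\]
We may assume $\delta\le\delta_0$ for a small fixed $\delta_0\in(0,1)$, since otherwise there is nothing to prove. By \eqref{eq:disc}, $h\sum_ka_k\le\delta$, and
\begin{equation}\label{eq:entry}
|\Delta_{k,ij}|\le
\begin{cases}
2\delta\,h^{\gamma-(\omega_i+\omega_j)/2},&\text{for all }i,j,\\
a_k\,h^{\gamma+1-(\omega_i+\omega_j)/2},&\text{if $i$ or $j$ is exposed.}
\end{cases}
\end{equation}

\emph{Case $r<|\cC|$.} Here $\gamma=q-1$. Choose $k$ with $a_k\le\delta$. By \eqref{eq:entry}, every entry of $\Delta_{k,\cC\cC}$ has modulus at most $2\delta$. For small $\delta_0$, the block $\hat R_{k,\cC\cC}$ is then invertible, which contradicts the rank bound.

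\emph{Case $r=|\cC|$.} Some index $j$ lies outside the core, and it is hidden of weight $q$. Put $\vartheta=q-\gamma\in\{\frac12,1\}$. By the definition of $\gamma$, hidden core indices have weight at most $q-2\vartheta$, and all core indices have weight at most $q+1-2\vartheta$. Thus \eqref{eq:entry} gives
\[
\|\Delta_{k,\cC\cC}\|\lesssim\delta+a_kh^\vartheta,\qquad
\|\Delta_{k,\cC j}\|\lesssim\delta+a_kh^{1/2},\qquad
|\Delta_{k,jj}|\le2\delta h^{-\vartheta}.
\]
Let $\beta_0>0$ be a uniform lower bound for $R_{k,jj}-R_{k,j\cC}R_{k,\cC\cC}^{-1}R_{k,\cC j}$. We claim that, for a constant $K$ and every $k$,
\begin{equation}\label{eq:deficit}
\Delta_{k,jj}\le-\beta_0+K(\delta+a_k).
\end{equation}
If $a_kh^\vartheta\ge\delta_0$, then $\Delta_{k,jj}\le2a_k$ and $a_k\ge\delta_0$, so \eqref{eq:deficit} holds with $K=2+\beta_0/\delta_0$. If $a_kh^\vartheta<\delta_0$, then $\hat R_{k,\cC\cC}$ has a uniformly bounded inverse for small $\delta_0$. Since $\hat R_k$ has rank at most $|\cC|$, this forces
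\[
\hat R_{k,jj}=\hat R_{k,j\cC}\hat R_{k,\cC\cC}^{-1}\hat R_{k,\cC j}
=R_{k,j\cC}R_{k,\cC\cC}^{-1}R_{k,\cC j}
+O\big(\|\Delta_{k,\cC\cC}\|+\|\Delta_{k,\cC j}\|+\|\Delta_{k,\cC j}\|^2\big).
\]
The remainder is $O(\delta+a_k+a_k^2h)$, and $a_kh\le a_kh^\vartheta<1$. This proves \eqref{eq:deficit}.

Averaging \eqref{eq:deficit} over $k$ gives $h\sum_k\Delta_{k,jj}\le-\beta_0+2K\delta$. On the other hand, \eqref{eq:disc} gives $|h\sum_k\Delta_{k,jj}|\le h^{1-q}\cD=\delta h^{1-\vartheta}\le\delta$. Hence $\delta\ge\beta_0/(2K+1)$.
\end{proof}

Now take any $r$-channel model in Theorem~\ref{thm:global}. If $\eps>h$, then $\eps>h^\gamma$. Otherwise Lemma~\ref{lem:red}(b) gives $\eps\gtrsim\cD$.

Let $\Omega_k$ send an element of $\M$ to its coordinates in the basis $\Phi_kb_i(\tau_k)$. This sequence is regular, because the $b_i$ are smooth and $\Phi_k=I+O(h)$. It maps $\ker\Pi$ onto the hidden coordinates, so the exposed rows of $\Omega_kE_k\Omega_k^*$ are $O(\|\Pi E_k\|)$. By \eqref{eq:abel}, the discrepancy of the sequence $\Omega_kE_k\Omega_k^*$ is therefore $O(\cD)$. Delete the rows and columns of weight $q+1$, which increases neither the discrepancy nor the rank. There remain $\nu_q>r$ indices. Lemmas~\ref{lem:graded} and~\ref{lem:low} give $\cD\gtrsim h^\gamma$. \hfill$\square$

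\subsection{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
For (i), let $\cH_k$ be spanned by the $d$ Brownian increments. Split $\Xi_k$ into its single integrals and its higher iterated integrals according to \eqref{eq:picard}. The two parts are orthogonal, and projection onto $\cH_k$ affects only the first. The kernels are Lipschitz, so the two parts of $\Xi_k^\perp$ are $O(h^{3/2})$ and $O(h)$.

Since $\cB_iP=0$, we have $\hat\cB_i(t)P=O(h)$. Applying this to the rightmost factor in \eqref{eq:picard} shows that the two parts of $\Pi\Xi_k$, and hence of $\Pi\Xi_k^\perp$, are $O(h^{3/2})$ and $O(h^2)$. By orthogonality, $\Pi C_k^\perp=O(h^3)$, so $\beta\lesssim h^2$. The channel $g_k=h^{-1/2}\E[\Xi_k\Delta\vct w_k^{(1)}]$ satisfies $g_k=O(h^{1/2})$ and $\Pi g_k=O(h^{3/2})$. Apply Lemma~\ref{lem:con}(c) and (b) with $q=2$, and then Lemma~\ref{lem:red}(a).

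For (ii), let $\cH_k$ be spanned by the entries of $\sum_{|\alpha|\le2}h^{|\alpha|/2}W_\alpha(\tau_k)J_\alpha$. Its dimension is at most $\nu_2(\tau_k)$, and $\Xi_k^\perp=O(h^{3/2})$ by Lemma~\ref{lem:exp}. Apply Lemma~\ref{lem:con}(a) with $q=3$, and then Lemma~\ref{lem:red}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
\emph{Step 1 (upper bounds).} Let $\cH_k=\operatorname{span}\{J_\alpha:|\alpha|\le q-1\}$, which has dimension $\bar\nu_{q-1}$. Then $\Xi_k^\perp=O(h^{q/2})$. A unit $\xi\in\cH_k$ orthogonal to all $J_\alpha$ with $|\alpha|\le q-2$ gives $g_k=\E[\Xi_k\xi]=O(h^{(q-1)/2})$. If all inputs are slow, then $\Pi=0$ and $\beta=0$. The three bounds follow from parts (b), (c) and (a) of Lemma~\ref{lem:con}, with Lemma~\ref{lem:red}(a).

\emph{Step 2 (lower bounds).} Take $n=\bar\nu_q$, and label the state coordinate vectors $e_\alpha$ by the words of weight at most $q$. Put $e_\alpha=0$ for heavier words. Let $e_\emptyset=e$ be the coordinate vector of one input, chosen free if a free input exists. For $\alpha$ a word or empty, define the constant coefficients
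\[
\cB_ie_\alpha=e_{(i,0)\alpha},\qquad \cA e_\alpha=-\sum_je_{\alpha+1_j},
\]
where $(i,0)\alpha$ is concatenation and $\alpha+1_j$ raises $a_j$ by one. Both matrices vanish on the remaining coordinates, and both lie in $\M$. By induction, $(\mathsf D^a\cB_i)e_\alpha=e_{(i,a)\alpha}$, so $W_\alpha e=e_\alpha$.

By Lemma~\ref{lem:exp}, the covariance of $\Xi_ke$ in the basis $\Phi_ke_\alpha$ is $HR_kH$, with weights $|\alpha|$. Here $R_k$ converges to the Gram matrix of the $J_\alpha$, which is positive definite. The covariance of $\hat\Xi_ke$ has rank at most $r$. Declare all indices hidden if $e$ is slow, and all exposed if it is free. In the first case $|\cC|=\bar\nu_{q-1}$ and \eqref{eq:star} holds. In the second, $|\cC|=\bar\nu_q>r$. In both cases, Lemma~\ref{lem:low} bounds the discrepancy of $E_k^e$ in this basis from below by a multiple of $h^\gamma$, with the stated $\gamma$. By Lemma~\ref{lem:red}(c) and \eqref{eq:abel}, either $\eps^\circ>h$ or this discrepancy is $O(\eps^\circ)$. Therefore $\eps\ge\eps^\circ\gtrsim h^\gamma$.
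\end{proof}

\begin{thebibliography}{99}
\bibitem{ROT} J. Ridderhof, K. Okamoto, and P. Tsiotras, ``Nonlinear uncertainty control with iterative covariance steering,'' in \emph{IEEE Conference on Decision and Control}, 2019.
\bibitem{BB} I. M. Balci and E. Bakolas, ``Covariance steering of discrete-time linear systems with mixed multiplicative and additive noise,'' in \emph{American Control Conference}, 2023.
\bibitem{WGT} F. Wang, S. Ganguly, and P. Tsiotras, ``Covariance steering of discrete-time Markov jump linear systems with multiplicative noise,'' arXiv:2604.19994, 2026.
\bibitem{P} J. Pilipovsky, ``Free final time adaptive mesh covariance steering via sequential convex programming,'' arXiv:2603.14868, 2026.
\bibitem{TD} A. R. Tiedemann and W. L. De Koning, ``The equivalent discrete-time optimal control problem for continuous-time systems with stochastic parameters,'' \emph{International Journal of Control}, vol.~40, 1984.
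\bibitem{JMS} J. C. Jimenez, C. Mora, and M. Selva, ``A weak local linearization scheme for stochastic differential equations with multiplicative noise,'' arXiv:1506.05708, 2015.
\bibitem{Choi} M.-D. Choi, ``Completely positive linear maps on complex matrices,'' \emph{Linear Algebra and its Applications}, vol.~10, 1975.
\bibitem{LW} C. Lancien and A. Winter, ``Approximating quantum channels by completely positive maps with small Kraus rank,'' arXiv:1711.00697, 2017.
\bibitem{KP} P. E. Kloeden and E. Platen, \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.
\bibitem{HT} H. Hutin and A. Tilloy, ``Calculus of Robinet: completely positive reconstruction of time-averaged diffusive quantum trajectories,'' arXiv:2607.18392, 2026.
\bibitem{SZ} G. W. Stewart and G. Zhang, ``Eigenvalues of graded matrices and the condition numbers of a multiple eigenvalue,'' \emph{Numerische Mathematik}, vol.~58, 1991.
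\bibitem{DD} I. Daubechies and R. DeVore, ``Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order,'' \emph{Annals of Mathematics}, vol.~158, 2003.
\bibitem{VKJ} T. Vogels, S. P. Karimireddy, and M. Jaggi, ``PowerSGD: Practical low-rank gradient compression for distributed optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{BG} I. B\'ar\'any and V. S. Grinberg, ``On some combinatorial questions in finite-dimensional spaces,'' \emph{Linear Algebra and its Applications}, vol.~41, 1981.
\end{thebibliography}

\end{document}
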